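\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}[thm]{Remark}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ass}[thm]{Assumption}

\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\dint}{{\rm d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pt}{\mathbf{e}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\tv}[1]{\Vert #1 \Vert_{\rm tv}}

\title{Sharp Perturbation Bounds for\\ Restricted Approximations and\\ Monte Carlo within Metropolis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Medina-Aguayo, Rudolf and Schweizer showed that an approximation of a $V$-uniformly ergodic Markov chain which is confined to $\{V\le R\}$ stays within $O(\log R/R)$ of the ideal chain in total variation, provided its one-step error is at most a small multiple of $V/R$. We allow the one-step error to be any concave function of $V$ below a necessary threshold, and we determine the worst-case error up to constants, for every such function and every radius. For Metropolis--Hastings chains with perturbed acceptance probabilities we remove the logarithm. For restricted Monte Carlo within Metropolis we need no inverse moments, and an estimator variance of order $1/\log R$ suffices. In the examples of the earlier paper this gives the exact long-run rates, among them $1/N$ in place of $\log N/\sqrt N$.
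\end{abstract}

\section{Introduction}

The \emph{Monte Carlo within Metropolis} (MCwM) algorithm runs a Metropolis--Hastings (MH) chain with fresh Monte Carlo estimates in place of the target density. The estimates often deteriorate in the tails, and the chain may then drift away. Medina-Aguayo, Rudolf and Schweizer \cite{MRS20} proposed to confine it to a sublevel set $B_R=\{V\le R\}$ of a Lyapunov function. Their main theorem bounds the error of any such \emph{restricted approximation} by a multiple of $\log R/R$, uniformly in time, if the one-step error at $x$ is at most a small multiple of $V(x)/R$. We answer three questions which this result leaves open:
\begin{itemize}
\item How large is the error when the approximation is less accurate?
\item Is the logarithm necessary?
\item What is the true rate of restricted MCwM in the sample size?
\end{itemize}

\noindent\textbf{Perturbation theory.}
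Let the ideal kernel $P$ be $V$-uniformly ergodic with $PV\le\delta V+L$. Suppose that a step from $x\in B_R$ goes wrong with probability at most $\omega(V(x))$, where $\omega$ is concave and $\sup\omega<1-\delta$. Theorems~\ref{thm: upper} and~\ref{thm: lower} show that the worst-case total variation error, over all times, is of exact order
\[
 \min\Big\{1,\Big(\omega(1)+\frac1R\Big)T\Big\},\qquad
 T=\int_1^R\exp\Big(\int_1^u\theta(\omega(v))\frac{\dint v}{v}\Big)\frac{\dint u}{u},
\]
where $\theta$ is an explicit function depending only on $\delta$. The threshold $1-\delta$ is optimal. The theorem of \cite{MRS20} is the case $\omega(v)\propto v/R$, in which $T\asymp\log R$. Beyond that case the admissible radii can be exponentially larger. For a constant one-step error $w$, the earlier theorem requires $R=O(1/w)$, whereas the worst-case error vanishes if and only if $R\to\infty$ and $w\log R\to0$.

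\noindent\textbf{Metropolis--Hastings chains.}
In general the logarithm cannot be removed. It can be removed when $P$ is a MH kernel and the perturbation is a relative error in the acceptance probability (Theorem~\ref{thm: MH}). In particular, under exactly the hypotheses of \cite{MRS20}, the error of restricted MCwM is $O(1/R)$ at all times (Corollary~\ref{cor: same}). After a burn-in, the relative error contributes only through its antisymmetric part.

\noindent\textbf{Rates for MCwM.}
Corollary~\ref{cor: MCwM} applies once the sample size $N$ exceeds a multiple of $\log R$ times the largest second moment of a normalized sample on $B_R$. It also covers estimators which have infinite variance or vanish with positive probability. For the examples of \cite{MRS20} we prove the following long-run rates, and we show that no choice of $R$ does better.
\begin{center}\small
\begin{tabular}{lll}
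\hline
Example & Bound in \cite[Section~4]{MRS20} & Exact rate\\
\hline
normal-normal & $\log N/\sqrt N$ if $\gamma_Y>\sqrt2\gamma_Z$ & $1/N$ for all $\gamma_Y,\gamma_Z$\\
log-normal, $q<2$ & $\log N/\sqrt N$ & $1/N$\\
log-normal, $q=2.2$ & $e^{-(c+o(1))(\log N)^{10/11}}$, $c\approx0.089$ & the same with $c\approx0.939$\\
\hline
\end{tabular}
\end{center}

\section{Preliminaries}

Let $G$ be a Polish space. All sets and functions are Borel measurable, and $\pt_x$ is the point mass at $x$. For $V\colon G\to[1,\infty)$, a signed measure $\nu$ and a function $f$ we write
\[
 \norm{\nu}_V=\sup_{\abs f\le V}\abs{\nu(f)},\qquad
 \tv{\nu}=\sup_{\abs f\le1}\abs{\nu(f)},\qquad
 \norm{f}_{\infty,V}=\sup_{x\in G}\frac{\abs{f(x)}}{V(x)} .
\]
The following assumption of \cite{MRS20} is in force throughout.

\begin{ass}\label{ass}
The transition kernel $P$ has stationary distribution $\pi$, and there are $C,L\ge1$, $\alpha\in[0,1)$ and $\delta\in(0,1)$ such that
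\[
 \norm{P^n(x,\cdot)-\pi}_V\le CV(x)\alpha^n,\qquad PV(x)\le\delta V(x)+L,\qquad x\in G,\ n\in\mathbb N .
\]
\end{ass}

Put $b=L/(1-\delta)$ and $\lambda=\log(1/\delta)$. Then $P^iV\le\delta^iV+(1-\delta^i)b$ and $\pi(V)\le b$. We always take $R\ge e$ and set
\[
 B_R=\{V\le R\},\qquad P_R(x,A)=P(x,A\cap B_R)+\one_A(x)P(x,B_R^c).
\]
The definition of $P_R$ and Markov's inequality give
\begin{equation}\label{eq: basic}
 P_RV\le PV\ \text{ on }B_R,\qquad P(x,B_R^c)\le\frac{(L+1)V(x)}R,\qquad \pi(B_R^c)\le\frac bR .
\end{equation}

A transition kernel $\wt P$ is \emph{restricted to $B_R$} if $\wt P(x,B_R)=1$ for all $x\in G$. For such a kernel let
\[
 \varepsilon=\sup_{x\in G}\frac{\tv{P(x,\cdot)-\wt P(x,\cdot)}}{V(x)},\qquad
 \tau_n=\frac12\sup_{x,y\in B_R}\tv{\wt P^n(x,\cdot)-\wt P^n(y,\cdot)} .
\]
Dobrushin's inequality states that $\tv{\nu\wt P^n}\le\tau_n\tv{\nu}$ for every signed measure $\nu$ on $B_R$ of total mass zero. Given an initial distribution $p_0$ with $p_0(V)<\infty$, we write
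\[
 p_n=p_0P^n,\qquad \wt p_n=p_0\wt P^n,\qquad \kappa=\max\{p_0(V),b\}.
\]
The result we improve is the following.

\begin{thm}[{\cite[Theorem~9]{MRS20}}]\label{thm: old}
Let $\wt P$ be restricted to $B_R$, and suppose that $\tv{P_R(x,\cdot)-\wt P(x,\cdot)}\le\Delta V(x)$ on $B_R$, where $R\Delta\le(1-\delta)/2$. Then
\[
 \tv{p_n-\wt p_n}\le\frac{33C(L+1)\kappa}{1-\alpha}\cdot\frac{\log R}R .
\]
\end{thm}

\section{Quantitative perturbation bounds}\label{sec: bounds}

In Theorem~\ref{thm: old}, the condition on $R\Delta$ makes $V$ a Lyapunov function for $\wt P$. To do without this, we first separate the effect of the initial distribution from the failure of $\wt P$ to preserve $\pi$. Let $\pi_R=\pi(\cdot\cap B_R)$, without normalization.

\begin{lem}\label{lem: aux}
Let $\wt P$ be restricted to $B_R$ and put $\nu=\pi_R\wt P-\pi_R$. Then
\begin{align}
 \tv{p_n-\wt p_n}&\le\frac{2C\kappa}{1-\alpha}\,\varepsilon+\tv{\pi-\pi\wt P^n},\label{eq: aux1}\\
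 \tv{\pi-\pi\wt P^n}&\le2\pi(B_R^c)+\sum_{k\ge0}\tv{\nu\wt P^k}.\label{eq: aux2}
\end{align}
\end{lem}

\begin{proof}
Telescoping $P^n-\wt P^n$ gives
\[
 p_n-\wt p_n=\sum_{i=0}^{n-1}(p_i-\pi)(P-\wt P)\wt P^{n-i-1}+\pi-\pi\wt P^n .
\]
The $i$-th summand has norm at most $\varepsilon\norm{p_i-\pi}_V\le2C\kappa\alpha^i\varepsilon$, which proves \eqref{eq: aux1}. For \eqref{eq: aux2}, use $\pi_R\wt P^n-\pi_R=\sum_{k<n}\nu\wt P^k$ and $\tv{\pi-\pi_R}=\pi(B_R^c)$.
\end{proof}

\subsection{Restricted approximations with an error profile}

Fix $\bar\omega\in(0,1-\delta)$ and let $\gamma=1-\delta-\bar\omega$. An \emph{error profile} is a concave nondecreasing function $\omega\colon[0,\infty)\to[0,\bar\omega]$. It satisfies $\omega(v)\le\omega(1)v$ for $v\ge1$. We call $\wt P$ an \emph{$(R,\omega)$-approximation} of $P$ if it is restricted to $B_R$ and
\[
 \tfrac12\tv{P_R(x,\cdot)-\wt P(x,\cdot)}\le\omega(V(x)),\qquad x\in B_R .
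\]
Define
\[
 \theta(w)=\frac{-\log(1-w)}{\log((1-w)/\delta)},\qquad
 \Phi(u)=\exp\Big(\int_1^u\theta(\omega(v))\frac{\dint v}v\Big),\qquad
 T=\int_1^R\Phi(u)\frac{\dint u}u ,
\]
and let $\bar\theta=\theta(\bar\omega)$. On $[0,\bar\omega]$ the function $\theta$ is increasing, and $\theta(w)\le w/\gamma$ because $1-1/t\le\log t\le t-1$.

The quantity $T$ has a simple meaning. Imagine that every error sends the chain back to the level $V=R$. Then $1/\Phi(u)$ is roughly the probability of descending from level $u$ to the center without an error, and $T$ is the expected time until a descent succeeds. The next lemma, proved in Appendix~\ref{app: 3}, shows that no approximation mixes more slowly.

\begin{lem}\label{lem: mix}
Let $v_*=2L/\gamma$ and $l=\lceil\log(4Cv_*)/(1-\alpha)\rceil$. If $\wt P$ is an $(R,\omega)$-approximation with $lv_*\varepsilon\le1/4$, then
\[
 \sum_{n\ge0}\tau_n\le2l+\frac4\gamma\,e^{2\bar\theta/\delta}\,T .
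\]
\end{lem}

\begin{thm}\label{thm: upper}
Every $(R,\omega)$-approximation satisfies, for all $n$,
\[
 \tv{p_n-\wt p_n}\le\Big(\omega(1)+\frac1R\Big)(K_1+K_2T),
\]
where
\[
 K_1=\frac{4(L+1)}{1-\alpha}\Big(C\kappa+\frac{16L}\gamma\log\frac{8CL}\gamma\Big),\qquad
 K_2=\frac{8b}\gamma\,e^{2\bar\theta/\delta}.
\]
If $P$ is reversible, the bound improves to $K_1(\omega(1)+1/R)+K_2\,\omega(1)T$.
\end{thm}

\begin{proof}
Write $\varepsilon_1=\omega(1)+1/R$. By \eqref{eq: basic} on $B_R$, and by $2\le2V/R$ outside $B_R$, we have $\varepsilon\le2(L+1)\varepsilon_1$. Since $l\le2\log(4Cv_*)/(1-\alpha)$,
\begin{equation}\label{eq: K1}
 K_1\ge\frac{4(L+1)C\kappa}{1-\alpha}+16(L+1)lv_* .
\end{equation}
If $lv_*\varepsilon>1/4$, then $K_1\varepsilon_1\ge2$ and there is nothing to prove. So we may apply Lemma~\ref{lem: mix}. For $A\subseteq B_R$, stationarity gives
\[
 (\pi_RP_R-\pi_R)(A)=\int_AP(x,B_R^c)\,\pi(\dint x)-\int_{B_R^c}P(x,A)\,\pi(\dint x).
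\]
Both measures on the right have mass at most $\pi(B_R^c)\le b/R$, and they coincide if $P$ is reversible. Also $\tv{\pi_R(\wt P-P_R)}\le2b\,\omega(1)$. Hence $\tv\nu\le2b\varepsilon_1$, and $\tv\nu\le2b\,\omega(1)$ in the reversible case. Lemmas~\ref{lem: aux} and~\ref{lem: mix} yield
\[
 \tv{p_n-\wt p_n}\le\Big(\frac{4(L+1)C\kappa}{1-\alpha}+2b+4lb\Big)\varepsilon_1+\frac4\gamma e^{2\bar\theta/\delta}\,T\,\tv\nu .
\]
Both claims follow from \eqref{eq: K1} and $b\le v_*$.
\end{proof}

Unlike in Theorem~\ref{thm: old}, the coefficient of $T$ does not involve $C$, $\alpha$ or the initial distribution.

\subsection{Sharpness}

The dependence on $R$ and $\omega$ in Theorem~\ref{thm: upper} is optimal for every profile. The examples are constructed in Appendix~\ref{app: 3}.

\begin{thm}\label{thm: lower}
There is $c=c(\delta,\bar\omega)>0$ with the following property. For every $R\ge e$ and every error profile $\omega$ there are a finite chain $P$ satisfying Assumption~\ref{ass} with $C=6$, $L=2$, $\alpha=\delta$, an $(R,\omega)$-approximation $\wt P$, and an initial distribution with $p_0(V)=1$, such that
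\[
 \lim_{n\to\infty}\tv{p_n-\wt p_n}\ge c\,\min\Big\{1,\Big(\omega(1)+\frac1R\Big)T\Big\}.
\]
Among reversible chains the same holds with $c\min\{1,1/R+\omega(1)T\}$ on the right.
\end{thm}

\noindent{\bf Illustrating examples.}
Let $\mathcal W(R,\omega)$ be the supremum of $\tv{p_n-\wt p_n}$ over all $n$ and all $P$, $\wt P$, $p_0$ with the constants of Theorem~\ref{thm: lower}. The two theorems give
\[
 \mathcal W(R,\omega)\asymp\min\{1,(\omega(1)+1/R)T\},
\]
with implied constants depending only on $\delta$ and $\bar\omega$. We evaluate this in three cases.
\begin{enumerate}
\item \emph{Linear profile.} Let $\omega(v)=\frac\Delta2\min\{v,R\}$ with $R\Delta\le2\bar\omega$. Then $1\le\Phi\le e^{\bar\omega/\gamma}$ on $[1,R]$, so $\mathcal W\asymp\log R/R$. The choice $\bar\omega=(1-\delta)/4$ recovers Theorem~\ref{thm: old}, with a different constant. (The case $\delta=0$, admitted in \cite{MRS20}, is covered by $\delta=1/2$ and $\bar\omega=1/4$.)

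\item \emph{Saturated profile.} Let $\omega(v)=\min\{\Delta v/2,\bar\omega\}$, where $R_0=2\bar\omega/\Delta$ lies in $[1,R]$. Then $\Phi(u)\asymp\max\{1,u/R_0\}^{\bar\theta}$, and
\[
 \mathcal W\asymp\min\big\{1,\ \Delta\log R+\Delta(R\Delta)^{\bar\theta}\big\}.
\]
As $R\to\infty$, this vanishes if and only if $\Delta=o(R^{-\chi})$, where
\[
 \chi=\frac{\bar\theta}{1+\bar\theta}=\frac{\log(1-\bar\omega)}{\log\delta}\in(0,1).
\]
Theorem~\ref{thm: old} requires $\Delta=O(R^{-1})$.

\item \emph{Constant profile.} Let $\omega\equiv w\in(0,\bar\omega]$. Then $T=(R^{\theta(w)}-1)/\theta(w)$ and $\mathcal W\asymp\min\{1,(w+1/R)\log R\}$.
\end{enumerate}

\begin{rem}
The requirement $\bar\omega<1-\delta$ cannot be relaxed. On $G=\{0,1\}$ take $V(0)=1$, $V(1)=R$, $P(0,0)=1$ and $P(1,1)=\delta$. The kernel with $\wt P(0,1)=(1-\delta)/R$ and $\wt P(1,1)=1$ has the profile $(1-\delta)\min\{v/R,1\}$. The two chains are absorbed in different states, so $\tv{p_n-\wt p_n}\to2$ for every $R$.
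\end{rem}

\subsection{Relation to earlier perturbation bounds}

The order $\log R/R$ goes back to Tweedie's work on truncations of monotone chains \cite{Tw98}. Herv\'e and Ledoux \cite{HL14} and Rudolf and Schweizer \cite{RS18} proved bounds of order $\varepsilon\log(1/\varepsilon)$ when $P$ and $\wt P$ share a Lyapunov condition; see also \cite{FHL13} and the survey \cite{RSQ24}. Theorem~\ref{thm: old} is proved along these lines. Theorem~\ref{thm: upper} needs no Lyapunov condition for $\wt P$, and the saturated profile shows that the order $\varepsilon\log(1/\varepsilon)$ then fails.

The telescoping identity in Lemma~\ref{lem: aux} is standard \cite{Mi05}. For finite chains perturbed on a small set, Como and Fagnani \cite{CF15} showed that the error depends on the probability with which the perturbed chain escapes from that set. The function $1/\Phi$ plays a related role here.

Bounds without a logarithm are known when $P-\wt P$ is small as an operator on the $V$-weighted space \cite{JM17,MRS20} or on $L_2(\pi)$ \cite{NR21}. A restriction is in general small in neither sense, and Theorem~\ref{thm: MH} below assumes neither.

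\section{Monte Carlo within Metropolis}\label{sec: MCwM}

Let $\pi$ have a positive unnormalized density $\pi_u$, let $Q$ be a proposal kernel, and let
\[
 r(x,y)=\frac{\pi(\dint y)Q(y,\dint x)}{\pi(\dint x)Q(x,\dint y)},\qquad a=\min\{1,r\}.
\]
We use the version of $r$ from \cite{Ti98}, for which either $r(x,y)r(y,x)=1$ or $r(x,y)=r(y,x)=0$. The measure
\[
 J(\dint x,\dint y)=\pi(\dint x)\,a(x,y)\,Q(x,\dint y)
\]
is symmetric. For $c\colon G\times G\to[0,1]$, let $M_c$ be the kernel which proposes $y\sim Q(x,\cdot)$, moves there with probability $c(x,y)$ and otherwise stays at $x$. Let $M_c^{(R)}$ be the kernel obtained from the acceptance probability $c(x,y)\one_{B_R}(y)$.

From now on $P=M_a$ satisfies Assumption~\ref{ass} and $p_0(B_R)=1$. The letter $K$ denotes a sufficiently large constant which depends only on $C,\alpha,\delta,L$. It can be computed from the proofs, but we do not optimize it.

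\subsection{Perturbed acceptance probabilities}

We allow a relative error $g$ together with a small additive error $\zeta$.

\begin{thm}\label{thm: MH}
Let $\wt a\colon G\times G\to[0,1]$ and $\wt p_n=p_0(M_{\wt a}^{(R)})^n$. Suppose that there are a function $g$ and numbers $\eta,\eta',\zeta\ge0$ such that, on $B_R\times B_R$,
\begin{gather*}
 (1+g)a\le1,\qquad\abs{\wt a-(1+g)a}\le\zeta,\\
 \abs{g(x,y)}\le\min\Big\{\frac{1-\delta}4,\ \eta\,(V(x)+V(y))\Big\},\\
 \abs{g(x,y)-g(y,x)}\le\eta'\,(V(x)+V(y)).
\end{gather*}
Then, for all $n$,
\begin{equation}\label{eq: MH1}
 \tv{p_n-\wt p_n}\le K\Big[\kappa\Big(\eta+\frac1R\Big)+\zeta\log R\Big].
\end{equation}
If $\eta+1/R\le1/K$, then also
\begin{equation}\label{eq: MH2}
 \tv{p_n-\wt p_n}\le2\pi(B_R^c)+K\big[\eta'+\zeta\log R+\kappa e^{-n/K}\big].
\end{equation}
\end{thm}

The condition involving $\eta'$ always holds with $\eta'=2\eta$. The term $2\pi(B_R^c)$ is exact, since no distribution on $B_R$ is closer than this to $\pi$.

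The proof is in Appendix~\ref{app: 4}. The idea is that the measure $\nu$ of Lemma~\ref{lem: aux} now has a $\pi$-density bounded by a multiple of $\eta'V$. By reversibility, $V$-uniform ergodicity applies to densities as well as to test functions. Therefore $\tv{\nu\wt P^k}$ decays geometrically from the start, without the delay of order $\log R$ which a general $\nu$ may suffer.

\subsection{Doubly-intractable distributions and latent variables}

In the \emph{doubly-intractable} setting, $\pi_u(x)$ has an unknown integral in its denominator. In the \emph{latent variable} setting, $\pi_u(x)$ is itself an unknown integral. In both, the integral is estimated by an average of $N$ iid non-negative unbiased terms. Let $W_N(x)$ be the estimate divided by the true value, so that $W_N(x)$ is an average of $N$ independent copies of a variable $W_1(x)\ge0$ with mean one. With independent estimates at $x$ and $y$, MCwM accepts with probability
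\[
 a_N(x,y)=\E\min\Big\{1,r(x,y)\frac U{U'}\Big\},
\]
where $(U,U')=(W_N(x),W_N(y))$ in the first setting and $(U,U')=(W_N(y),W_N(x))$ in the second. Any rule may be used when $U'=0$. The $n$-th step distribution of \emph{restricted MCwM} is
\[
 p^{(R)}_{n,N}=p_0\big(M_{a_N}^{(R)}\big)^n .
\]

We first keep the hypotheses of \cite[Corollary~17]{MRS20}, where the bound is of order $\log R/R$. Let $s(x)^2={\rm Var}\,W_1(x)$ and $i_{2,k}(x)=(\E W_k(x)^{-2})^{1/2}$.

\begin{cor}\label{cor: same}
For some $\beta\in(0,1)$ and $k\in\mathbb N$ let
\[
 D_R=12L\,\norm{i_{2,k}\one_{B_R}}_{\infty,V^{1-\beta}}\,\norm{s\one_{B_R}}_{\infty,V^\beta}<\infty .
\]
If $N\ge\max\{k,4(RD_R/(1-\delta))^2\}$, then $\tv{p_n-p^{(R)}_{n,N}}\le K\kappa/R$ for all $n$.
\end{cor}

\begin{proof}
The pointwise estimates in \cite[Lemmas~14 and~19]{MRS20} state that, for $N\ge k$,
\[
 \abs{a_N(x,y)-a(x,y)}\le a(x,y)\,\frac{i_{2,k}(z)\,(s(x)+s(y))}{\sqrt N},
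\]
with $z=y$ in the first setting and $z=x$ in the second. Thus $a_N=(1+g)a$ on $B_R\times B_R$, with
\[
 \abs{g(x,y)}\le\frac{D_R\max\{V(x),V(y)\}}{6L\sqrt N}\le\frac{1-\delta}{12}\cdot\frac{\max\{V(x),V(y)\}}R .
\]
Apply \eqref{eq: MH1} with $\eta=1/R$ and $\zeta=0$.
\end{proof}

\begin{rem}
For bounded $D_R$ one can take $R\asymp\sqrt N$, and the error is $O(N^{-1/2})$ uniformly in $n$. This order is attained. Let $\pi$ be uniform on two points, $Q(x,\cdot)=\pi$, $V=1$, and let $W_1(x)$ be uniform on $\{1/2,3/2\}$. Then $r=1$, and from a fixed starting point the error after one step is $1-a_N\asymp N^{-1/2}$.
\end{rem}

In the long run the error is smaller, and much less needs to be assumed. We measure the noise by the truncated second moment
\[
 \psi_N(x)=\E\big[W_1(x)\min\{1,W_1(x)/N\}\big].
\]
It is always finite and tends to zero as $N\to\infty$. Moreover,
\begin{equation}\label{eq: psi}
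 \psi_N(x)\le N^{1-p}\,\E W_1(x)^p,\qquad p\in[1,2].
\end{equation}
Put $Z=U/\max\{U',1/2\}$ and define $g_N$ by
\begin{equation}\label{eq: gN}
 (1+g_N(x,y))\,a(x,y)=\E\min\{1,r(x,y)Z\},
\end{equation}
with $g_N=0$ where $r=0$. The next lemma, proved in Appendix~\ref{app: 4}, shows that $g_N$ is symmetric to first order.

\begin{lem}\label{lem: MC}
If $\psi_N(x),\psi_N(y)\le\bar\psi\le1/4$, then
\begin{align*}
 \abs{a_N(x,y)-(1+g_N(x,y))a(x,y)}&\le e^{-1/(32\bar\psi)},\\
 \abs{g_N(x,y)}&\le4\big(\psi_N(x)^{1/2}+\psi_N(y)^{1/2}\big),\\
 \abs{g_N(x,y)-g_N(y,x)}&\le160\,(\psi_N(x)+\psi_N(y)).
\end{align*}
\end{lem}

\begin{cor}\label{cor: MCwM}
Suppose that $R\ge K$ and $\sup_{x\in B_R}\psi_N(x)\le1/(K\log R)$. Then, for all $n$,
\begin{align}
 \tv{p_n-p^{(R)}_{n,N}}&\le K\kappa\Big(\norm{\psi_N^{1/2}\one_{B_R}}_{\infty,V}+\frac1R\Big),\label{eq: MC1}\\
 \tv{p_n-p^{(R)}_{n,N}}&\le2\pi(B_R^c)+K\big(\norm{\psi_N\one_{B_R}}_{\infty,V}+\kappa e^{-n/K}\big).\label{eq: MC2}
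\end{align}
\end{cor}

\begin{proof}
Let $\bar\psi=\sup_{B_R}\psi_N$. For $K$ large enough, Lemma~\ref{lem: MC} verifies all hypotheses of Theorem~\ref{thm: MH} with $g=g_N$ and
\[
 \eta=4\norm{\psi_N^{1/2}\one_{B_R}}_{\infty,V},\qquad
 \eta'=160\norm{\psi_N\one_{B_R}}_{\infty,V},\qquad\zeta=e^{-1/(32\bar\psi)} .
\]
We may assume $\bar\psi\le1/(128\log R)$. Then $\zeta^{1/2}\le\min\{64\bar\psi,R^{-2}\}$, so $\zeta\log R\le64\bar\psi/R$. This is at most $64/R$ and at most $64\norm{\psi_N\one_{B_R}}_{\infty,V}$.
\end{proof}

\begin{rem}\label{rem: rates}
Suppose that $\E W_1(x)^p\le DV(x)^\beta$ for some $p\in(1,2]$ and $D<\infty$. If $\beta<1$, take $R=N^{p-1}$. By \eqref{eq: psi} and \eqref{eq: MC2}, the error is $O(N^{1-p})$ after a burn-in of $O(\log N)$ steps. If $\beta\ge1$, take for $R$ a small multiple of $(N^{p-1}/\log N)^{1/\beta}$; the error after burn-in is then $O(1/R)$. When $\sup_RD_R<\infty$, the moment condition holds with $p=2$ and some $\beta<2$. In that case, where \cite{MRS20} gives $\log N/\sqrt N$, the long-run error is therefore smaller by a power of $N$.
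\end{rem}

\begin{rem}
That a noisy acceptance ratio can cause a bias of order only $1/N$ was pointed out by Nicholls, Fox and Muir Watt \cite{NFW12}. They assume a normal approximation for the estimated log-ratio and couple the chain with the exact penalty method of \cite{CD99} for $O(N)$ steps. Lemma~\ref{lem: MC} is a non-asymptotic form of this cancellation which needs no normal approximation. Corollary~\ref{cor: MCwM} turns it into a bound over an infinite time horizon, without the uniform control of the noise on $G$ that is used in \cite{MLR16}.
\end{rem}

\subsection{Two Gaussian examples}

We return to the examples of \cite{MRS20}. In both, $G=\mathbb R$, the proposal is a Gaussian random walk and, after a shift, $\pi=\mathcal N(0,\varsigma^2)$. Assumption~\ref{ass} holds with $V_t(x)=\exp(tx^2/(2\varsigma^2))$ for every $t\in(0,1)$; see \cite{JH00} and \cite[proof of Proposition~20]{MRS20}. For each $t$ the sets $B_R$ are symmetric intervals. We start at $0$ and consider the best long-run error
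\[
 \mathcal E_N=\inf\ \limsup_{n\to\infty}\tv{p_n-p^{(R)}_{n,N}},
\]
where the infimum is over all symmetric intervals $B_R$.

\medskip\noindent{\bf Log-normal example.}
This is a doubly-intractable model with $\varsigma=1$ and $W_1(x)=\exp(\sigma(x)S-\sigma(x)^2/2)$, where $S\sim\mathcal N(0,1)$ and $\sigma(x)^2=\abs x^q$. Here $\E W_1(x)^p=\exp(p(p-1)\abs x^q/2)$.

\medskip\noindent{\bf Normal-normal model.}
This is a latent variable model with precisions $\gamma_Y,\gamma_Z>0$. We have $\pi_u(x)=\E\varphi(Y)$, where $Y\sim\mathcal N(x,\gamma_Y^{-1})$ and $\varphi$ is the density of $\mathcal N(0,\gamma_Z^{-1})$. Thus $\varsigma^2=\gamma_Y^{-1}+\gamma_Z^{-1}$ and $W_1(x)=\varphi(Y)/\pi_u(x)$. A Gaussian integral shows that $\E W_1(x)^2$ is a constant multiple of $V_{t_0}(x)$, with $t_0=2\gamma_Z/(\gamma_Y+2\gamma_Z)<1$.

\begin{prop}\label{prop: ex}
As $N\to\infty$, the following hold.
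\begin{enumerate}
\item In the normal-normal model with arbitrary precisions, and in the log-normal example with $0<q<2$, we have $\mathcal E_N\asymp1/N$.
\item In the log-normal example with $q>2$,
\[
 \mathcal E_N=\exp\Big(-\big(\tfrac12+o(1)\big)(2\log N)^{2/q}\Big),
\]
and this rate can be achieved uniformly in $n$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app: 4}. In the boundary case $q=2$, Remark~\ref{rem: rates} applies whenever $p(p-1)<1$. It gives $\mathcal E_N=O(N^{-\vartheta})$ for every $\vartheta<(\sqrt5-1)/2$. We have not proved a matching lower bound for this one value of $q$.

\appendix
\section{Technical proofs}

\subsection{Proofs of Section~\ref{sec: bounds}}\label{app: 3}

\begin{proof}[Proof of Lemma~\ref{lem: mix}]
Define $v_0=R$ and, as long as $v_k>v_*$,
\[
 w_k=\omega(v_k),\qquad v_{k+1}=\frac{\delta v_k+L}{1-w_k}.
\]
Since $L\le\gamma v_k/2$ and $1-w_k\ge\delta+\gamma$, we have
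\begin{equation}\label{eq: vk}
 \max\{1,\delta v_k\}\le v_{k+1}\le(1-\gamma/2)v_k .
\end{equation}
Hence there is a first index $m\ge0$ with $v_m\le v_*$. Set $w_k=0$ for $k\ge m$, and let $\Pi_k=\prod_{j<k}(1-w_j)$.

\emph{Step 1: a descent to the center.}
Let $k<m$ and let $\mu_k$ be a distribution on $B_R$ with $\mu_k(V)\le v_k$. By Jensen's inequality,
\[
 \tfrac12\tv{\mu_kP_R-\mu_k\wt P}\le\mu_k(\omega\circ V)\le w_k .
\]
So the minimum of the measures $\mu_kP_R$ and $\mu_k\wt P$ has mass at least $1-w_k$. Let $\mu_{k+1}$ be its normalization. By \eqref{eq: basic}, $\mu_{k+1}(V)\le v_{k+1}$. Moreover, there is a distribution $\xi_k$ on $B_R$ with
\begin{equation}\label{eq: split}
 \mu_k\wt P=(1-w_k)\mu_{k+1}+w_k\xi_k .
\end{equation}
We start this construction from $\mu_0=\pt_x$ with $x\in B_R$, and we put $\mu_{k+1}=\mu_k\wt P$ for $k\ge m$. Then \eqref{eq: split} holds for all $k$.

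Since $\mu_m(V)\le v_*$ and $b\le v_*$, we have $\mu_mP^i(V)\le v_*$ for all $i$. Telescoping gives
\begin{equation}\label{eq: center}
 \tv{\mu_{m+l}-\pi}\le\tv{\mu_mP^l-\pi}+\varepsilon\sum_{i<l}\mu_mP^i(V)\le Cv_*\alpha^l+lv_*\varepsilon\le\frac12 .
\end{equation}

\emph{Step 2: a renewal inequality.}
With $j=\min\{n,m+l\}$, iteration of \eqref{eq: split} gives
\[
 \wt P^n(x,\cdot)=\sum_{k<j}\Pi_kw_k\,\xi_k\wt P^{n-k-1}+\Pi_j\,\mu_j\wt P^{n-j}.
\]
The measures depend on $x$, but the weights do not. By \eqref{eq: center}, the measures $\mu_{m+l}$ belonging to two starting points are at distance at most $1$. Comparing the two expansions term by term, we obtain
\[
 \tau_n\le\sum_{k<j}\Pi_kw_k\,\tau_{n-k-1}+
 \begin{cases}\Pi_n,&n<m+l,\\ \frac12\Pi_m\,\tau_{n-m-l},&n\ge m+l.\end{cases}
\]
Note that $\sum_k\Pi_kw_k=1-\Pi_m$. Therefore every partial sum $\Sigma$ of $\sum_n\tau_n$ satisfies $\Sigma\le(1-\Pi_m)\Sigma+\frac12\Pi_m\Sigma+\sum_{n<m+l}\Pi_n$. Rearranging,
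\begin{equation}\label{eq: renewal}
 \sum_{n\ge0}\tau_n\le2l+2\sum_{k<m}\frac{\Pi_k}{\Pi_m}.
\end{equation}

\emph{Step 3: comparison with $T$.}
For $k<m$ let $d_k=\log(v_k/v_{k+1})$, so that $\gamma/2\le d_k\le\lambda$ by \eqref{eq: vk}. The numbers $\theta_k=\theta(\omega(v_k))$, $k\le m$, are nonincreasing. By the definitions of $\theta$ and $v_{k+1}$,
\begin{align*}
 -\log(1-w_k)&=\theta_k\Big(d_k+\log\Big(1+\frac L{\delta v_k}\Big)\Big)\\
 &\le\log\frac{\Phi(v_k)}{\Phi(v_{k+1})}+\lambda(\theta_k-\theta_{k+1})+\frac{\bar\theta L}{\delta v_k},
\end{align*}
where we used $\theta_{k+1}d_k\le\log(\Phi(v_k)/\Phi(v_{k+1}))$. By \eqref{eq: vk}, $\sum_{k<m}1/v_k\le2/(\gamma v_*)=1/L$. Summing from $k$ to $m-1$ and using $\Phi(v_m)\ge1$ gives
\[
 \frac{\Pi_k}{\Pi_m}\le e^{\bar\theta(\lambda+1/\delta)}\,\Phi(v_k).
\]
Finally, $\Phi(v_k)\le e^{\bar\theta\lambda}\Phi(u)$ for $u\in[v_{k+1},v_k]$, so
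\[
 \Phi(v_k)\le\frac2\gamma\,e^{\bar\theta\lambda}\int_{v_{k+1}}^{v_k}\Phi(u)\frac{\dint u}u .
\]
Insert the last two estimates into \eqref{eq: renewal} and use $2\lambda\le1/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: lower}]
We use three chains.

\emph{First chain: errors restart the descent.}
Assume $\omega(1)>0$. Let $u_0=R$, $w_k=\omega(u_k)$ and $u_{k+1}=\delta u_k/(1-w_k)$, and let $m$ be the first index with $u_m\le1$. Take $G=\{0,\dots,m\}$, with $V(k)=u_k$ for $k<m$ and $V(m)=1$. Then $B_R=G$. Define
\begin{align*}
 P(k,\cdot)&=(1-w_k)\pt_{k+1}+w_k\pt_m,& P(m,\cdot)&=\pt_m,\\
 \wt P(k,\cdot)&=(1-w_k)\pt_{k+1}+w_k\pt_0,& \wt P(m,\cdot)&=(1-\omega(1))\pt_m+\omega(1)\pt_0,
\end{align*}
where $k<m$. The kernel $P$ is reversible with respect to $\pi=\pt_m$, and $\wt P$ is an $(R,\omega)$-approximation. The function $V^0=V\one_{\{k<m\}}$ satisfies $PV^0\le\delta V^0$. Hence $PV\le\delta V+1$ and
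\[
 \norm{P^n(k,\cdot)-\pi}_V\le2P^nV^0(k)\le2\delta^nV(k).
\]

Let $\Pi_k=\prod_{j<k}(1-w_j)$ and $T'=\sum_{k<m}\Pi_k/\Pi_m$. The kernel $\wt P$ is irreducible and aperiodic. Its stationary distribution is proportional to $\Pi_k$ at $k<m$ and to $\Pi_m/\omega(1)$ at $m$. For $p_0=\pt_m$ it follows that
\[
 \lim_{n\to\infty}\tv{p_n-\wt p_n}=\frac{2\omega(1)T'}{1+\omega(1)T'}\ge\min\{1,\omega(1)T'\}.
\]
By monotonicity,
\[
 -\log(1-w_k)=\theta(w_k)\log\frac{u_k}{u_{k+1}}\ge\int_{u_{k+1}}^{u_k}\theta(\omega(v))\frac{\dint v}v ,
\]
so $\Pi_k/\Pi_m\ge\Phi(u_k)$. Since $\log(u_k/u_{k+1})\le\lambda$, we get $T\le\lambda\sum_{k<m}\Phi(u_k)\le\lambda T'$. The limiting error is thus at least $\min\{1,\omega(1)T/\lambda\}$.

\emph{Second chain: the restriction suppresses long excursions.}
Let $m$ be the least integer with $\delta^{-m}>R$, and let $h=(1-\delta)\delta^m$. On $G=\{0,\dots,m\}$ take $V(j)=\delta^{-j}$ and
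\[
 P(j,\cdot)=(1-h)\pt_{(j-1)^+}+h\pt_m .
\]
Then $PV\le\delta V+2$. The stationary distribution is $\pi(0)=(1-h)^m$ and $\pi(j)=h(1-h)^{m-j}$ for $j\ge1$, so $\pi(V)\le2$. Furthermore,
\[
 P^n(i,\cdot)-P^n(j,\cdot)=(1-h)^n\big(\pt_{(i-n)^+}-\pt_{(j-n)^+}\big)
\]
and $\norm{\pt_{(i-n)^+}-\pt_0}_V\le2\delta^nV(i)$. Averaging over $j\sim\pi$ gives $\norm{P^n(i,\cdot)-\pi}_V\le6\delta^nV(i)$.

Let $\wt P=P_R$ on $B_R$ and $\wt P(m,\cdot)=\pt_0$. This is an $(R,\omega)$-approximation for every $\omega$, and it never leaves $0$. For $p_0=\pt_0$ the limiting error is
\[
 2(1-(1-h)^m)\ge\min\{1,mh\}\ge\min\Big\{1,\frac{\delta(1-\delta)}\lambda\cdot\frac{\log R}R\Big\}.
\]

If $\omega(1)\ge1/R$, the first chain proves the general claim. Otherwise $\theta(\omega(v))\le v/(\gamma R)$ for $v\ge1$. Then $T\le e^{1/\gamma}\log R$, and the second chain proves it.

\emph{Third chain: independent sampling.}
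On $\{0,1\}$ take $V(0)=1$, $V(1)=2R$, $\pi(1)=1/(2R)$ and $P(x,\cdot)=\pi$. This reversible chain satisfies Assumption~\ref{ass} with the stated constants. The approximation $\wt P(x,\cdot)=\pt_0$ has limiting error $1/R$. Together with the first chain, this proves the reversible claim.
\end{proof}

\subsection{Proofs of Section~\ref{sec: MCwM}}\label{app: 4}

We need a contraction estimate for non-negative kernels which need not be Markov. It is an elementary variant of the weak perturbation theory of Keller and Liverani \cite{KL99}, which was applied to Markov chains in \cite{FHL13,HL14}. Let $\rho=(1+\delta)/2$.

\begin{lem}\label{lem: KL}
There are $m\in\mathbb N$ and $\varepsilon_0>0$, depending only on $C,\alpha,\delta,L$, with the following property. Let $H$ be a non-negative kernel on $G$ such that
\begin{equation}\label{eq: KL}
 HV\le\rho V+2L,\qquad\abs{Hf-Pf}\le\varepsilon_0V\quad\text{whenever }\abs f\le1 .
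\end{equation}
Then, for every $u$ with $\abs u\le V$,
\[
 \abs{H^ju}\le10bV\quad(j\le m),\qquad\abs{H^{2m}u-\pi(H^mu)}\le V/2 .
\]
\end{lem}

\begin{proof}
Choose $m$ with $10b(C\alpha^m+4\rho^m)\le1/4$, and let
\[
 \varepsilon_0=\min\Big\{\frac{(1-\rho)\rho^m}{8b},\ \frac1{400mb^2}\Big\}.
\]
Since $H1\le1+\varepsilon_0V$, we have $H^jV\le x_jV+y_j$, where $x_0=1$, $y_0=0$ and
\[
 x_{j+1}=\rho x_j+\varepsilon_0y_j,\qquad y_{j+1}=y_j+2Lx_j .
\]
Suppose that $j<m$ and $x_i\le2\rho^i$ for $i\le j$. Then $y_i\le4L/(1-\rho)=8b$ for $i\le j+1$, and hence $x_{j+1}\le\rho^{j+1}+8b\varepsilon_0/(1-\rho)\le2\rho^{j+1}$. By induction,
\[
 H^jV\le2\rho^jV+8b\le10bV,\qquad j\le m .
\]
This is the first claim. Note that also $P^mV\le10bV$. The identity $H^m-P^m=\sum_{j<m}H^j(H-P)P^{m-1-j}$ shows that $\abs{(H^m-P^m)f}\le10mb\,\varepsilon_0V$ for $\abs f\le1$.

Let $w=H^mu$, and write $w=w_1+w_2$ with $\abs{w_1}\le2\rho^mV$ and $\abs{w_2}\le8b$. Then
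\begin{align*}
 \abs{H^mw-\pi(w)}&\le\abs{P^mw-\pi(w)}+\abs{(H^m-P^m)w_1}+\abs{(H^m-P^m)w_2}\\
 &\le\big(10bC\alpha^m+40b\rho^m+80mb^2\varepsilon_0\big)V\le V/2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: MH}]
We may assume that
\begin{equation}\label{eq: small}
 2(L+2)(\eta+1/R)\le\varepsilon_0\qquad\text{and}\qquad R\ge2b .
\end{equation}
Otherwise, for large $K$, \eqref{eq: MH1} is trivial and \eqref{eq: MH2} is not claimed. Since $\pi(V)\le b$, there is a point $x_0$ with $V(x_0)\le b$. Let $\wh P=M^{(R)}_{(1+g)a}$ on $B_R$ and $\wh P(x,\cdot)=\pt_{x_0}$ for $x\notin B_R$. This kernel is restricted to $B_R$, and for $x\in B_R$,
\[
 \wh Pf(x)=P_Rf(x)+\int_{B_R}g(x,y)\big(f(y)-f(x)\big)\,a(x,y)Q(x,\dint y).
\]
Define a second kernel by $\wh P^*u=0$ outside $B_R$ and, for $x\in B_R$,
\[
 \wh P^*u(x)=P_Ru(x)+\int_{B_R}\big(g(y,x)u(y)-g(x,y)u(x)\big)\,a(x,y)Q(x,\dint y).
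\]
It is non-negative, because $1+g\ge0$ and $(1+g)a\le1$. If $u$ is $\pi$-integrable and vanishes outside $B_R$, the symmetry of $J$ gives
\begin{equation}\label{eq: dual}
 (u\pi)\wh P=(\wh P^*u)\pi,\qquad\text{and in particular}\qquad\pi(\wh P^*u)=\pi(u).
\end{equation}

\emph{Step 1: both kernels satisfy \eqref{eq: KL}.}
Let $H$ be $\wh P$ or $\wh P^*$, and let $\abs f\le1$. On $B_R$, \eqref{eq: basic} and \eqref{eq: small} give
\begin{gather*}
 HV\le PV+\frac{1-\delta}4(PV+V)\le\rho V+2L,\\
 \abs{Hf-Pf}\le2P(\cdot,B_R^c)+2\eta(V+PV)\le2(L+2)(\eta+1/R)V\le\varepsilon_0V .
\end{gather*}
Outside $B_R$ we have $HV\le b\le\rho V$ and $\abs{Hf-Pf}\le2\le2V/R$. So Lemma~\ref{lem: KL} applies to both kernels. We also see that the quantity $\varepsilon$ for $\wh P$ is at most $2(L+2)(\eta+1/R)$.

\emph{Step 2: the stationary start.}
By \eqref{eq: dual}, the measure $\nu=\pi_R\wh P-\pi_R$ has the $\pi$-density
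\[
 u(x)=\one_{B_R}(x)\int_{B_R}\big(g(y,x)-g(x,y)\big)\,a(x,y)Q(x,\dint y).
\]
It satisfies $\abs u\le(L+2)\eta'V$, and $\pi((\wh P^*)^ku)=0$ for every $k$. Lemma~\ref{lem: KL} therefore gives
\[
 \tv{\nu\wh P^k}=\pi\big(\vert(\wh P^*)^ku\vert\big)\le100b^2\,2^{-\lfloor k/(2m)\rfloor}\,(L+2)\eta'\,\pi(V).
\]
By \eqref{eq: aux2},
\begin{equation}\label{eq: stat}
 \tv{\pi-\pi\wh P^n}\le2\pi(B_R^c)+K\eta' .
\end{equation}

\emph{Step 3: a general start.}
As $\wh P$ preserves constants, Lemma~\ref{lem: KL} shows that for $\abs f\le1$ the function $\wh P^{2mk}f$ differs from a constant by at most $2^{-k}V$. Hence, for any distributions $\mu$ and $\mu'$,
\begin{equation}\label{eq: forget}
 \tv{(\mu-\mu')\wh P^n}\le2^{-\lfloor n/(2m)\rfloor}\big(\mu(V)+\mu'(V)\big).
\end{equation}
Combining \eqref{eq: aux1} with \eqref{eq: stat} for $\eta'=2\eta$ gives
\[
 \tv{p_n-p_0\wh P^n}\le K\kappa(\eta+1/R).
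\]
By \eqref{eq: stat} and \eqref{eq: forget} we also have
\begin{align*}
 \tv{p_n-p_0\wh P^n}&\le\tv{p_n-\pi}+\tv{\pi-\pi\wh P^n}+\tv{(\pi-p_0)\wh P^n}\\
 &\le2\pi(B_R^c)+K(\eta'+\kappa e^{-n/K}).
\end{align*}

\emph{Step 4: the additive error.}
We have
\[
 \wt p_n-p_0\wh P^n=\sum_{i<n}\wt p_i\big(M^{(R)}_{\wt a}-\wh P\big)\wh P^{n-i-1}.
\]
Each measure $\wt p_i(M^{(R)}_{\wt a}-\wh P)$ lives on $B_R$, has mass zero and has norm at most $2\zeta$. By \eqref{eq: forget}, the coefficients $\tau_k$ of $\wh P$ are at most $\min\{1,R\,2^{-\lfloor k/(2m)\rfloor}\}$, so their sum is at most $K\log R$. Thus $\tv{\wt p_n-p_0\wh P^n}\le2K\zeta\log R$. Together with Step~3 this proves both claims.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem: MC}]
Let $h(t)=\min\{t^2,\abs t\}$. This function is $2$-Lipschitz.

\emph{Step 1: a single estimator.}
Fix a state, drop it from the notation, and assume $\psi_N\le1/4$. Write $\psi_N=\psi'+\psi''$, where
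\[
 \psi'=\frac1N\E\big[W_1^2\one_{\{W_1\le N\}}\big],\qquad\psi''=\E\big[W_1\one_{\{W_1>N\}}\big].
\]
Split each summand of $W_N$ according to whether it exceeds $N$, and center both parts. This gives $W_N-1=\xi'+\xi''$ with $\E(\xi')^2\le\psi'$, $\E\abs{\xi''}\le2\psi''$ and $\xi''\ge-\psi''$. Hence
\begin{equation}\label{eq: moments}
 \E\abs{W_N-1}\le2\psi_N^{1/2},\qquad\E h(W_N-1)\le\E(\xi')^2+2\E\abs{\xi''}\le4\psi_N .
\end{equation}
From $e^{-t}\le1-t+t^2/2$ for $t\ge0$ and independence, we get $\E e^{-t\xi'}\le e^{t^2\psi'/2}$ for $t\ge0$. Therefore
\[
 \Prob(W_N<1/2)\le\Prob(\xi'<-1/4)\le e^{-1/(32\psi_N)} .
\]

\emph{Step 2: the first two claims.}
The first claim follows because $Z=U/U'$ unless $U'<1/2$. Next, $\min\{1,rZ\}$ lies between $a$ and $aZ$, so $\abs{g_N}\le\E\abs{Z-1}$. Moreover,
\begin{equation}\label{eq: Z}
 \abs{Z-1}\le2\big(\abs{U-1}+\abs{U'-1}\big).
\end{equation}
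With \eqref{eq: moments} this gives the second claim.

\emph{Step 3: linearization.}
Let $X=U-U'$ and $Y=\max\{\abs{U-1},\abs{U'-1}\}$. We claim that
\begin{equation}\label{eq: lin}
 \abs{Z-1-X}\le4h(Y).
\end{equation}
If $U'\ge1/2$, the left side equals $\abs X\abs{1-U'}/U'\le2Y\cdot2\min\{Y,1\}=4h(Y)$. If $U'<1/2$, it equals $\abs{U-1+U'}\le Y+1/2\le h(Y)+3/4$, and $h(Y)\ge1/4$. This proves \eqref{eq: lin}. Exchanging $U$ and $U'$, we see that $Z'=U'/\max\{U,1/2\}$ satisfies
\begin{equation}\label{eq: lin2}
 \abs{Z'-1+X}\le4h(Y),\qquad h(Z'-1)\le16h(Y),
\end{equation}
where the second bound comes from \eqref{eq: Z}.

We also need that, for $d,z\ge0$,
\begin{equation}\label{eq: kink}
 0\le(1-(1+d)z)^+-(1-z-d)^+\le2h(z-1).
\end{equation}
If $(1+d)z\ge1$, both terms vanish. Otherwise $dz<1-z$, and the difference lies between $0$ and $(1-z)\min\{d,1\}$. Distinguishing $z\ge1/2$ from $z<1/2$ shows that $\min\{d,1\}\le2(1-z)$, which proves \eqref{eq: kink}.

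\emph{Step 4: the third claim.}
The claim is trivial if $r(x,y)=0$. By symmetry we may therefore assume that $r(x,y)=1/(1+d)$ and $r(y,x)=1+d$ for some $d\ge0$. Reversing the move exchanges $U$ and $U'$, so
\begin{equation}\label{eq: gform}
 g_N(x,y)=\E\min\{d,Z-1\},\qquad g_N(y,x)=-\E(1-(1+d)Z')^+ .
\end{equation}
Since $\E X=0$, we have $\E\min\{d,X\}=-\E(X-d)^+$. Now \eqref{eq: lin}, \eqref{eq: lin2} and \eqref{eq: kink} give
\begin{align*}
 \abs{g_N(x,y)+\E(X-d)^+}&\le4\,\E h(Y),\\
 \abs{g_N(y,x)+\E(X-d)^+}&\le36\,\E h(Y).
\end{align*}
The claim follows, because $\E h(Y)\le4(\psi_N(x)+\psi_N(y))$ by \eqref{eq: moments}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop: ex}]
\emph{Upper bounds.}
In the first part there are $t,\beta<1$ and $D<\infty$ with $\E W_1(x)^2\le DV_t(x)^\beta$. Remark~\ref{rem: rates} gives $\mathcal E_N=O(1/N)$.

In the second part fix $\epsilon\in(0,1)$ and take $V=V_{1-\epsilon}$. Choose $B_R=[-\xi,\xi]$ with $\xi^q=2(1-\epsilon)\log N$, so that $\log R=(1-\epsilon)\xi^2/2=o(\log N)$. By \eqref{eq: psi} with $p=1+\epsilon$, we have $\psi_N\le N^{-\epsilon^3}$ on $B_R$. Thus \eqref{eq: MC1} applies for large $N$ and bounds the error by $O(1/R)$, uniformly in $n$. Now let $\epsilon\to0$.

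\emph{A general lower bound.}
Fix any symmetric interval $B_R$. Let $\wt P=M^{(R)}_{a_N}$ and $\mathcal E=\limsup_n\tv{p_n-\wt p_n}=\limsup_n\tv{\pi-\wt p_n}$. We have $\tv{\pi\wt P-\pi}\le\tv{\pi-\wt p_n}+\tv{\wt p_{n+1}-\pi}$. Hence, for every set $F$,
\begin{equation}\label{eq: flux}
 \mathcal E\ge2\pi(B_R^c),\qquad\mathcal E\ge\pi\wt P(F)-\pi(F).
\end{equation}
The last difference is the mass entering $F$ minus the mass leaving $F$, in one step from $\pi$.

\emph{Lower bound in the first part.}
Let $F=\{\abs x>1\}$. For $(x,y)\in F^c\times F$ we have $a(y,x)=1$ and
\[
 d=d(x,y):=\frac1{r(x,y)}-1\ge\frac{\abs y-\abs x}{2\varsigma^2}>0 .
\]
The mass leaving $F$ is therefore at most $J(F\times F^c)=J(F^c\times F)$. Since $Z\le U/U'$, we have $a_N\ge(1+g_N)a$. On $F^c\times F$ we also have $1+g_N\le\E Z\le2$. As $J(G\times B_R^c)\le\pi(B_R^c)$, the mass entering $F$ is at least $\int_{F^c\times F}(1+g_N)\,\dint J-2\pi(B_R^c)$. Both parts of \eqref{eq: flux}, together with \eqref{eq: gform}, give
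\begin{equation}\label{eq: low}
 2\mathcal E\ge\int_{F^c\times F}g_N\,\dint J=\int_{F^c\times F}\big(\E(Z-1)-\E(Z-1-d)^+\big)\,\dint J .
\end{equation}
The right side does not depend on $R$.

By independence, $\E(Z-1)=\E\phi(U')$ with $\phi(u)=1/\max\{u,1/2\}+u-2$. This function is non-negative on $[0,\infty)$ and equals $(u-1)^2/u$ for $u\ge1/2$. The central limit theorem and Fatou's lemma give
\[
 \liminf_{N\to\infty}N\int_{F^c\times F}\E(Z-1)\,\dint J\ge\int_{F^c\times F}\min\{s(x)^2,s(y)^2\}\,\dint J>0 .
\]
For the other term, use \eqref{eq: Z} and $(t-d)^+\le\min\{t^2/(4d),t^4/d^3\}$. Since $W_1$ has finite fourth moments, $N\,\E(Z-1-d)^+\to0$ pointwise. It is also bounded by $2(s(x)^2+s(y)^2)/d$. This bound is $J$-integrable on $F^c\times F$. Indeed, $J$ has a bounded Lebesgue density, $1/(\abs y-\abs x)$ is integrable over $\{\abs x\le1<\abs y\le2\}$, and $s^2\le DV_t$ with $\pi(V_t)<\infty$. By dominated convergence, the second term in \eqref{eq: low} contributes $o(1/N)$. Hence $\liminf_NN\mathcal E_N>0$.

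\emph{Lower bound in the second part.}
Let $x_N=(2\log N)^{1/q}$, fix $\epsilon>0$, and put $z=(1+\epsilon)x_N$. If $z+3\notin B_R$, then \eqref{eq: flux} gives $\mathcal E\ge\pi((z+3,\infty))$.

Otherwise take $F=(z+2,\infty)$, and consider $x\in[z,z+1]$ and $y\in(z+2,z+3]$. Let $S_1,\dots,S_N$ be the normal variables used for $W_N(y)$, and set
\[
 \Lambda(\sigma)=\log\Big(\frac1N\sum_{i=1}^Ne^{\sigma S_i-\sigma^2/2}\Big),\qquad\text{so that}\qquad\Lambda'(\sigma)\le\max_iS_i-\sigma .
\]
With probability tending to one, $\max_iS_i\le\sqrt{2\log N}=x_N^{q/2}$. We have $\sigma(x)\ge(1+\epsilon)x_N^{q/2}$ and $\sigma(y)-\sigma(x)\ge x_N^{q/2-1}$. On that event, since $q>2$, for large $N$,
\[
 \Lambda(\sigma(x))-\log W_N(y)\ge\epsilon\,x_N^{q-1}\ge3(z+3)\ge-\log r(x,y).
\]
The variable $\log W_N(x)$ is an independent copy of $\Lambda(\sigma(x))$. So it is at least $\Lambda(\sigma(x))$ with probability at least $1/2$. It follows that $a_N(x,y)\ge1/4$ for large $N$, uniformly over these $x$ and $y$.

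The mass entering $F$ is therefore at least $c\,\pi([z,z+1])$, where $c>0$ depends only on $Q$. The mass leaving $F$ is at most $\pi(F)=o(\pi([z,z+1]))$. In both cases, then, $\mathcal E\ge\exp(-(1+o(1))z^2/2)$ uniformly in $R$. Letting $\epsilon\to0$ completes the proof.
\end{proof}

\end{document}
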